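\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumerate}
\usepackage[utf8]{inputenc}

\newtheorem{dfn}{Definition}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}

\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cl}{{c\ell}}
\newcommand{\pad}[1]{\langle #1\rangle}

\title{Every finite set of impartial games lies in a universe\\ whose mis\`ere quotient is a group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In mis\`ere play, only $0$ and $*$ are invertible modulo the set of all impartial games, up to equivalence.
We show that every impartial game nevertheless becomes invertible in a suitable universe, that is, in a set closed under sums, conjugates and options.
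More precisely, every finite set of impartial games is contained in a finitely generated universe of impartial games modulo which all games are invertible.
The given games that are not equivalent to $0$ or $*$ have infinite order in the resulting group, so their inverses are not their conjugates.
Neither finiteness nor impartiality can be dropped from the hypotheses.
\end{abstract}

\section{Introduction}

In a combinatorial game, two players, Left (she) and Right (he), move in turn, with nothing hidden and nothing left to chance.
A player who has no move loses in normal play and wins in mis\`ere play.
Positions often split into independent components, and in normal play these components form a group under addition.
In mis\`ere play they do not.
For impartial games, Conway~\cite{onag} proved that one can still cancel, but that only $0$ and $*$ have inverses.

Plambeck and Siegel~\cite{taming,quotients} recovered some structure by comparing games only inside a restricted universe.
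This gives a monoid, the mis\`ere quotient.
The most favourable case is when this monoid is a group, as happens for Hackenbush Sprigs~\cite{sprigs} and for dead ends~\cite{deadends}.
Looking for a general reason, Renault~\cite{renault} proved that the quotient of any dead-ending universe without $\P$-positions is a group.
The invertible elements have since been characterised for dicot games~\cite{dicots}, for dead-ending games~\cite{invertible}, and for every universe that is also closed under forming $\{\mathcal G\mid\mathcal H\}$ from finite non-empty subsets~\cite{multiverse}; see also~\cite{pfree}.

In all these results, the inverse of a game is its conjugate.
They cannot apply to the Nim heap $*2$, because $*2+*2$ and $0$ have different outcomes.
Inverses that are not conjugates are known from a few examples~\cite{quotients,kayles,multiverse}, and Milley and Renault~\cite[Section~7]{survey} asked in which universes they occur.
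We know of no earlier impartial universe in which $*2$ is invertible.

We prove that \emph{every} finite set of impartial games lies in a finitely generated impartial universe whose quotient is a group (Theorem~\ref{th:main}).
Hence no impartial game, however wild, prevents a universe from having all its games invertible.
Moreover, every impartial game not equivalent to $0$ or $*$ has, in some such universe, an inverse that is not its conjugate.

\subsection{Preliminaries}

All games are finite.
We write $o^-(G)$ for the mis\`ere outcome of $G$, and $kG$ for the disjunctive sum of $k$ copies of $G$.
The \emph{followers} of $G$ are the games reachable from it, $G$ included, and its \emph{height} is the length of a longest sequence of moves.
As in~\cite{renault}, a \emph{universe} is a set of games closed under sums, conjugates and options; we do not require the additional closure property of~\cite{multiverse}.
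The smallest universe containing a set $S$ is denoted $\cl(S)$, and is \emph{finitely generated} if $S$ is finite.

\begin{dfn}[\cite{taming,quotients}]
Let $\UU$ be a universe.
We write $G\equiv^-_\UU H$ when $o^-(G+X)=o^-(H+X)$ for all $X\in\UU$.
The monoid $\UU/{\equiv^-_\UU}$ is the \emph{mis\`ere quotient} of $\UU$.
A game $G\in\UU$ is \emph{invertible} modulo $\UU$ if $G+H\equiv^-_\UU0$ for some $H\in\UU$.
\end{dfn}

Until the final remarks, all games are impartial.
Such a game is identified with its set of options and is its own conjugate.
For instance, $0=\{\}$, $*=\{0\}$ and $*2=\{0,*\}$.
A game is in $\P$ if it has at least one option and all its options are in $\N$, and it is in $\N$ otherwise.
A move \emph{loses} if it leads to a game in $\N$.
We write $G\equiv H$ for equivalence modulo the universe of all impartial games.

We need the following classical facts.
The second is a case of the simplification rule of Grundy and Smith~\cite{gs}, and the third is due to Conway (see~\cite[Lemma~5.3]{structure}).

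\begin{lem}[\cite{gs,onag,structure}]
\label{lem:known}
Let $G$ and $H$ be impartial games.
\begin{enumerate}[(i)]
\item Replacing options of $G$ by equivalent games gives a game equivalent to $G$.
\item If $G\in\N$ and every option of $G$ has an option equivalent to $0$, then $G\equiv0$. In particular, $*+*\equiv0$.
\item If $G+H\equiv0$, then $G\equiv0$ or $G\equiv*$.
\end{enumerate}
\end{lem}

Although outcomes are always mis\`ere outcomes, we use normal-play Sprague--Grundy theory for bookkeeping.
The \emph{value} $g(G)$ is the least non-negative integer that is not the value of an option of $G$.
We have $g(G+H)=g(G)\oplus g(H)$, where $\oplus$ is binary addition without carry.
The \emph{digits} of an integer are the powers of two in its binary expansion.
The \emph{type} of a move from $G$ to $G'$ is the non-zero integer $g(G)\oplus g(G')$.
A sum of value $v\neq0$ has a move of type $v$, that is, a move to value $0$, in any component whose value has the leading digit of $v$.

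We call $G$ \emph{regular} if the conditions $G\in\P$ and $g(G)=0$ are both true or both false.
A non-zero game whose options are all regular is regular.

We describe universes through their generators.
A \emph{system} is a finite list of \emph{pieces}, each given with a finite non-empty set of options, which are formal sums of earlier pieces.
The empty sum is $0$, and the first piece is $*$.
A \emph{position} is a formal sum of pieces.
Positions represent impartial games, and these games form a finitely generated universe.
Appending pieces to a system changes neither the value nor the outcome of an old position.
We say that $X$ \emph{contains} $Y$ if $X=Y+Z$ as formal sums, for some position $Z$.
The \emph{size} $|X|$ is the number of pieces of $X$ other than $*$, counted with multiplicity.

In Section~\ref{sec:pivot}, we show that one suitable $\P$-position is enough to invert all the positions of a system, and we give a small example containing $*2$.
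In Section~\ref{sec:system}, we embed arbitrary impartial games in a system over which we have enough control.
In Section~\ref{sec:group}, we use that system to produce the required $\P$-position and conclude.

\section{Invertibility from a single $\P$-position}
\label{sec:pivot}

The usual way to prove that a game and its conjugate cancel is to imitate the opponent, as in~\cite{sprigs,deadends,renault}.
This strategy only fails when nothing else is left to play.
We repair it by giving the imitating game one extra option, which wins when nothing else is left and does no harm otherwise.

\begin{dfn}
A \emph{pivot} of a system is a position $D\in\P$ that contains every piece and satisfies $X+D\in\N$ for every position $X\in\P$.
\end{dfn}

\begin{theo}
\label{th:pivot}
A system with a pivot can be extended, by doubling its number of pieces, to a system whose mis\`ere quotient is a group.
\end{theo}

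\begin{proof}
Let $G_1,\dots,G_k$ be the pieces and $D$ the pivot, and write $D=G_i+D_i$.
We append pieces $H_1,\dots,H_k$.
For a sum $Z$ of old pieces, let $\widehat Z$ be obtained by replacing each $G_j$ with $H_j$.
The options of $H_i$ are $D_i$ and the positions $\widehat Z$, where $Z$ is an option of $G_i$.

We prove that
\[
o^-(G_i+H_i+X)=o^-(X)
\]
for all $i$ and all positions $X$ of the extended system, by induction on the height of $G_i+H_i+X$.
If $X=0$, the move from $H_i$ to $D_i$ leads to $D\in\P$.
If $X\in\N$ and $X\neq0$, a winning move in $X$ is still winning by induction.

Assume now $X\in\P$.
Moves in $X$ lose by induction.
A move from $G_i$ to $Z$, or from $H_i$ to $\widehat Z$, can be answered so as to reach $Z+\widehat Z+X$.
This position is in $\P$, by induction applied to the pieces of $Z$ one at a time.
The only remaining move leads to $D+X$.
If $X$ has only old pieces, then $D+X\in\N$ since $D$ is a pivot.
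Otherwise, write $X=H_j+X_1$.
By induction, $D+X=G_j+H_j+(D_j+X_1)$ has the outcome of $D_j+X_1$.
The latter is an option of $X$, so it is in $\N$.

Thus $G_i$ and $H_i$ are inverses of each other, and all positions are invertible.
\end{proof}

Before the general construction, we give an example that is easily checked by hand.

\begin{prop}
\label{prop:example}
There is an impartial universe with eight generators that contains $*2$ and whose mis\`ere quotient is an infinite group.
\end{prop}

\begin{proof}
Consider the pieces $*$, $b=*2$,
\[
x=\{*,\ 2b\}\qquad\text{and}\qquad y=\{x+*,\ 2b+*,\ 2b+x,\ 3b,\ 3b+x+*\},
\]
whose values are $1$, $2$, $2$ and $0$.
Let $\lambda$ be the number of copies of $b$ minus the number of copies of $y$.
Written as pairs (change of $\lambda$, type), the moves are
\begin{gather*}
*:\ (0,1);\qquad b:\ (-1,2),\,(-1,3);\qquad x:\ (0,3),\,(2,2);\\
y:\ (1,3),\,(3,1),\,(3,2),\,(4,2),\,(4,1).
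\end{gather*}
We claim that the $\P$-positions are those of the following three families:
\[
\text{(I) } \lambda\geqslant2,\ g=0;\qquad
\text{(II) } \lambda\leqslant0,\ g=3;\qquad
\text{(III) no $b$, no $y$, } g=1.
\]

No move joins two positions of the same family, as they have the same value.
None joins (I) and (II), since moves of type $3$ change $\lambda$ by at most $1$.
A move of type $1$ from or to (III) leaves $\lambda$ unchanged, so its other end is not in (I).
A move of type $2$ from or to (III) has $\lambda>0$ at its other end, which is thus not in (II).

It remains to find a move into the families from any other non-zero position.
Assume first that $y$ is present.
If $g\in\{1,2\}$, we can increase $\lambda$ by $3$ or $4$ so as to avoid $\lambda=1$, while reaching whichever of the values $0$ and $3$ we need.
If $g=3$ and $\lambda\geqslant1$, or if $g=0$ and $\lambda\leqslant-1$, we move from $y$ to $x+*$.
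If $g=0$ and $\lambda\in\{0,1\}$, we move from $b$ to $*$.

Assume now that $y$ is absent.
If $\lambda=0$, the value is even, and a move from $*$ to $0$ or from $x$ to $*$ makes it odd.
If $\lambda=1$, one of the two moves in $b$ gives an odd value.
If $\lambda\geqslant2$, we reach (I) by moving in $*$ when $g=1$, in $b$ when $g\geqslant2$ and $\lambda\geqslant3$, and in $x$ when $g\geqslant2$ and $\lambda=2$.
This proves the claim.

The position $D=y+b+2x+*$ is in (II).
Adding it preserves $\lambda$ and replaces $g$ by $g\oplus3$, so $D$ is a pivot and Theorem~\ref{th:pivot} applies.
Finally, $b$ has infinite order because $2kb\in\P$ for all $k\geqslant1$.
\end{proof}

\section{A system containing given impartial games}
\label{sec:system}

If $D$ is a pivot, then $2D\in\N$.
So the first player must be able to beat imitation in a position containing two copies of every piece, including all the pieces we add for that purpose.
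This is the main difficulty, and this section is devoted to the following statement.

\begin{theo}
\label{th:system}
Let $S$ be a finite set of impartial games.
There is a system in which every follower of a game of $S$ is equivalent to a position, and which has positions $\Sigma$, $\Omega$ and positive integers $u$, $s$ such that:
\begin{enumerate}[a)]
\item $\Sigma$ contains every piece, $g(\Sigma)=u$ and $2\Sigma\in\N$;
\item every position of value $0$ and size at least $s$ that contains $\Sigma$ is in $\P$;
\item $g(\Omega)=0$, and every position containing $\Omega$ is regular;
\item every position of value $u$ is in $\N$, and every move of type $u$ leads to a position containing~$\Omega$.
\end{enumerate}
\end{theo}

We first build the \emph{base} of the system.
For a follower $G$ of a game of $S$, let $G^\circ$ be $0$ if $G\equiv0$, be $*$ if $G\equiv*$, and be $\{(G')^\circ: G'\in G\}$ otherwise.
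We have $G^\circ\equiv G$ by Lemma~\ref{lem:known}(i).
We take as pieces $*$ and the other non-zero games $G^\circ$, in order of height.
The set of values of their sums is closed under $\oplus$ and under taking smaller non-negative integers, so it is $\{0,\dots,2^k-1\}$ for some $k\geqslant1$.

Let $W$ be the sum of these pieces.
We append a piece $F$ whose options are $W$, the options of $W$, and one position of each value less than $2^k$.
Then $g(F)=2^k$.
The pieces defined so far, $B_1=*,B_2,\dots,B_m=F$, are the \emph{base pieces}, and their sums are the \emph{base positions}.

\begin{lem}
\label{lem:base}
Every base position containing $F$ is regular.
No base position of positive size is equivalent to $0$.
\end{lem}

\begin{proof}
Let $X$ be a base position without $F$.
Either $X+W$ or one of its options is in $\P$.
As every piece of $X$ occurs in $W$, each such option can be written $X+W'$ with $W'$ an option of $W$.
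Hence $X+F\in\N$, and $X+F$ is regular since its value is not $0$.
Positions with several copies of $F$ are then regular by induction on the height.

Both $F$ and $F+*$ are in $\N$, so $F$ is equivalent to neither $*$ nor $0$.
The same holds for $B_2,\dots,B_{m-1}$ by construction, and Lemma~\ref{lem:known}(iii) gives the second statement.
\end{proof}

Let $\gamma=2^{k+1}$ and $w=\gamma-1$, so that moves in base pieces have types in $\{1,\dots,w\}$.
Let $\delta_1,\delta_2,\dots$ be the periodic sequence $1,2,\dots,w,1,2,\dots$.
Let $h$ be the largest height of a base piece, and put
\[
p=mw,\qquad n=p+1,\qquad q=2p+3hw+1.
\]

To \emph{exhaust} a type in a base position is to play moves of that type until none is left.
Exhausting the $w$ types in any order removes all copies of the occurring piece with the largest index, since that piece has a move and no move creates it.
Therefore:
\begin{equation}
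\label{eq:exhaust}
\text{exhausting $\delta_1,\dots,\delta_p$, in this order or in reverse, turns any base position into $0$.}
\end{equation}

The rest of the construction depends on an odd positive integer $r$, which we choose at the end of the section.
We put $s=pr+2$ and
\[
\tau_i=2^{i+1}\gamma\quad(0\leqslant i\leqslant n+1),\qquad
e_i=\tau_i\oplus\tau_{i-1}\quad(1\leqslant i\leqslant n+1),\qquad
f=\tau_{n+1}\oplus\tau_0.
\]

We next append pieces $\Gamma,C_0,\dots,C_{n+1}$, called \emph{carriers}, whose values will be $\gamma,\tau_0,\dots,\tau_{n+1}$.
For $0\leqslant v<2\tau_{n+1}$, let $\pad v$ be the sum of $2F$, of a fixed base position of value $v\bmod\gamma$, and of the carriers whose values are digits of $v$.
Let $\Omega=2s\Gamma$.
When we say that a piece of value $a$ \emph{forbids} $v$, we mean that we give it the \emph{guard option}
\[
\Omega+\pad{a\oplus v},
\]
which is a move of type $v$.
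The options of $\Gamma$ are the positions $\pad v$ with $v<\gamma$.
The piece $C_i$ has the option $\pad0$, and forbids every $v$ with $\tau_i<v<2\tau_i$.
Base pieces and $\Gamma$ forbid nothing.

Finally we append the \emph{active pieces} of Table~\ref{tab:pieces}, in the order shown.
There we use the abbreviations $K_0=L_q=0$ and
\[
R_i=L_i+rT_{\delta_i}\quad(1\leqslant i\leqslant p),\qquad R_i=L_i+T_{\delta_i}\quad(p<i\leqslant q).
\]
An active piece has the options listed in the table, and it forbids every $v$ with $0<v<2\tau_{n+1}$ that is not among its allowed values.
In addition, each active piece \emph{other than $J$} has a \emph{release option} $\Gamma+\pad a$, where $a$ is its value; this is a move of type $\gamma$.
Moves of any piece that are neither guard moves nor release moves are called \emph{main moves}.
The pieces $T_\delta$ are called \emph{tokens}.

\begin{table}[ht]
\centering
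\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
piece & value & main options [type] & allowed values\\
\hline
$K_i$, $i=1,\dots,n$ & $\tau_i\oplus\tau_0$ & $K_{i-1}$ $[e_i]$ & $\gamma,\ \delta_i,\ e_i,\ e_{i+1}$\\
$T_\delta$, $\delta=1,\dots,w$ & $\delta$ & $0$ $[\delta]$;\quad $K_n+K_{n-1}+\pad\delta$ $[e_n]$ & $\gamma,\ \delta,\ e_1,\ e_n$\\
$Q$ & $0$ & $K_1$ $[e_1]$ & $\gamma,\ e_1$\\
$L_i$, $i=q-1,\dots,1$ & $0$ & $R_{i+1}$ $[\delta_{i+1}]$;\quad $Q+\pad{\delta_i}$ $[\delta_i]$ & $\gamma,\ \delta_i$\\
$L_0$ & $0$ & $R_1$ $[\delta_1]$ & $\gamma$\\
$K_{n+1}$ & $f$ & $K_n$ $[e_{n+1}]$;\quad $L_0$ $[f]$ & $\gamma,\ e_{n+1},\ f$\\
$J$ & $0$ & $K_{n+1}$ $[f]$ & $\gamma,\ \tau_0,\dots,\tau_{n+1},\ f$
\end{tabular}
\caption{The active pieces}\label{tab:pieces}
\end{table}

Every option uses only earlier pieces.
The announced values are correct by induction along the list.
Indeed, no option of a piece has the announced value $a$.
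If $a'<a$, the leading digit of $a\oplus a'$ is a digit of $a$, and each such number is either forbidden by the piece or is the type of one of its main moves.
In particular, $g(\pad v)=v$ and $g(\Omega)=0$.

We write
\[
\A=\{1,\dots,w\}\cup\{e_1,\dots,e_{n+1},f\}.
\]
The main moves of base and active pieces have types in $\A$ and create no carrier.
Active pieces other than $J$ allow only values in $\A\cup\{\gamma\}$.

Here is how the system is meant to work.
In what follows, Left is always the player who moves from value $0$, and Right is the one who restores it.
Guard options punish her for moving to a forbidden value.
As long as $J$ is present, she can have all the other new pieces turned into base pieces.
She then tries to empty the base position, one type at a time.
If Right imitates her move in $J$, the pieces $K_i$ give her as much time as she needs.
He may instead bring in $L_0$, after which her time is limited by tokens.
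That time will be enough for $2\Sigma$, but not for very large positions.

We start with the positions that Right wins.

\begin{lem}
\label{lem:carrier}
Every position that contains a carrier and does not contain $J$ is regular.
\end{lem}

\begin{proof}
Let $X$ be such a position.
We use induction on the height, noting that no move creates $J$.
If $X$ has no active piece, each of its options contains a carrier or is a base position containing $F$.
All its options are then regular, and so is $X$.

Assume $X$ has an active piece, and let $v=g(X)$.
If $v\neq0$, there is a move of type $v$ to a position containing a carrier, which is in $\P$ by induction.
Indeed, if the active piece forbids $v$ we use its guard option, and if $v=\gamma$ we use its release option.
Otherwise $v\in\A$, and any move of type $v$ will do, because a move of that type in a carrier is a guard move.

If $v=0$, the options of $X$ that contain a carrier are in $\N$ by induction.
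The number of copies of $\Gamma$ is even, since no other piece has $\gamma$ as a digit of its value.
So an option without a carrier must come from a move from some $C_i$ to $\pad0$.
Its value $\tau_i$ is forbidden by the active piece, whose guard option then leads to a $\P$-position by induction.
Hence $X\in\P$.
\end{proof}

Consequently, in a position of value $0$ without $J$, all guard and release moves lose.
So does any move to a position whose value is forbidden by one of its pieces.

\begin{lem}
\label{lem:large}
If $Z$ is a base position of value $0$ with $|Z|>pr$, then $R_1+Z\in\N$.
\end{lem}

\begin{proof}
We give a strategy for Right, who starts.
\emph{Round $i$} begins when he faces $R_i+Z$, where $Z$ always denotes the current base part, which has value $0$ at that time.

Let $i<q$, and suppose Left faces $L_i+jT_{\delta_i}+Z$, of value $0$.
A main move that leaves $L_i$ in place loses unless it has type $\delta_i$.
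The move to $Q+\pad{\delta_i}$ loses because $Q$ forbids $\delta_i$.
If $j>0$, the move to $R_{i+1}$ loses because $T_{\delta_i}$ forbids $\delta_{i+1}$.
So we may assume that she makes a base move of type $\delta_i$, removes a token, or, if $j=0$, begins the next round.

If Right ever faces $L_i+Z$ with value $\delta_i$ and no token, he wins by moving to $Q+\pad{\delta_i}+Z$.
Indeed, Left must then move from $Q$ to $K_1$.
He removes $K_1$ and leaves a base position of value $0$ containing $F$.
So we may also assume that Left always leaves him a token.

Right \emph{skips} a round by removing a token at each of his turns.
He skips the first $p$ rounds.
Left makes fewer than $r$ base moves in each, and a move lowers the size by at most $1$, so $|Z|\geqslant1$ afterwards.

All later rounds have a single token.
Skipping one leaves $Z$ unchanged.
Moreover, in round $i<q$, Right may make base moves of type $\delta_i$ for as long as he wishes and they exist, before removing the token.
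Left has to answer each of them with a base move of the same type.

In the next $p$ rounds, Right brings $|Z|$ down to $1$ or $2$.
He devotes $w$ consecutive rounds to each of $B_m,\dots,B_2$ in turn.
For $B_j$, he fixes one of its moves and, in the round of that type, plays it as long as $B_j$ is present.
He skips the other rounds, and as soon as he finds $|Z|\leqslant2$ he skips until round $2p+1$.
He only moves in $Z$ when $|Z|\geqslant3$, so the size stays positive.
He does find $|Z|\leqslant2$ at some point, since otherwise all of $B_m,\dots,B_2$ would disappear.

At the start of round $2p+1$, we may delete pairs of $*$ without changing the outcome.
Then $Z$ has at most three pieces, so its height is at most $3h$, and $Z\not\equiv0$ by Lemma~\ref{lem:base}.
If $Z\in\N$, Lemma~\ref{lem:known}(ii) gives an option $Z'$ that has no option equivalent to $0$.
Right plays this move when its type comes up, which takes at most $w$ rounds.
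After Left's answer, the base part has value $0$, is still not equivalent to $0$, and has smaller height.
After at most $3h$ such steps, and thus before round $q$, we have $Z\in\P$.
Right then skips all remaining rounds.
As $R_q$ is a single token, he finally moves to $Z$ and wins.
\end{proof}

\begin{lem}
\label{lem:J}
Every position of value $0$ and size at least $s$ that contains $J$ is in $\P$.
\end{lem}

\begin{proof}
We use induction on the height.
Let Left move from such a position to $X'$, of value $v$.
If a piece of $X'$ forbids $v$, its guard option leads to a position of value $0$ containing $\Omega$.
That position is in $\P$, by induction if it contains $J$ and by Lemma~\ref{lem:carrier} otherwise.
So assume that no piece of $X'$ forbids $v$.

Suppose $X'$ contains $J$.
Then $v$ is $\gamma$, $f$ or some $\tau_i$.
Moves of these types never lower the size, since only base moves, token removals and the move from $K_1$ to $0$ can do so.
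As $g(J)=0$, Right has a move of type $v$ in a piece other than $J$, and it wins by induction.

Suppose $X'$ does not contain $J$.
By Lemma~\ref{lem:carrier}, we may assume it contains no carrier.
Then Left has moved from $J$ to $K_{n+1}$, and $v=f$.
Every active piece of $X'$ allows $f$, so $X'=jK_{n+1}+Z$ with $j$ odd and $Z$ a base position of value $0$.
Right moves to $L_0+(j-1)K_{n+1}+Z$.
Since $L_0$ allows only $\gamma$, Left has to move from $L_0$ to $R_1$.
If $j>1$, this loses because $K_{n+1}$ forbids $\delta_1$.
If $j=1$, then $|Z|\geqslant s-1>pr$, and it loses by Lemma~\ref{lem:large}.
\end{proof}

We can now check that guard options do their job in all positions.

\begin{lem}
\label{lem:guard}
Every position containing $\Omega$ is regular.
Hence a position whose value is forbidden by one of its pieces is in $\N$, and a guard move to a non-zero value loses.
\end{lem}

\begin{proof}
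By Lemmas~\ref{lem:carrier} and~\ref{lem:J}, a position of value $0$ with at least $s$ copies of $\Gamma$ is in $\P$.
A position of non-zero value containing $\Omega=2s\Gamma$ has a move to such a position.
\end{proof}

We turn to the positions that Left wins.
The next lemma shows that Right has to answer her with moves of the same type.

\begin{lem}
\label{lem:force}
Let $X$ be a position without carriers whose value $v\in\A$ is allowed by all its active pieces.
If $v\leqslant w$, assume also that $X$ contains a token or some $K_i$.
Then every move from $X$ loses, except possibly the main moves of type $v$.
\end{lem}

\begin{proof}
No guard move has type $v$, so guard moves lose.
A release move leads to a position of value $v\oplus\gamma\neq0$ containing $\Gamma$.
That position is in $\N$, by Lemma~\ref{lem:carrier} if $J$ is absent, and otherwise because $J$ forbids $v\oplus\gamma$.

Consider a main move of type $t\in\A\setminus\{v\}$.
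If $v,t\leqslant w$, the token or the piece $K_i$ of the statement allows no value up to $w$ other than $v$, and it has no main move of type $t$.
So it is still present after the move, and it forbids $v\oplus t$.

Otherwise, $v\oplus t$ has a positive even number of digits among the $\tau_i$.
Moreover $v\oplus t\notin\A$.
This is clear if one of $v$ and $t$ is at most $w$.
If neither is, it holds because $e_1,\dots,e_{n+1},f$, seen as pairs of digits, are the edges of a cycle of length at least $4$.
Hence every active piece forbids $v\oplus t$.
The new position has no carrier and its value exceeds $w$, so it contains an active piece and is in $\N$.
\end{proof}

In the next two proofs, every move prescribed for Left leads to a position satisfying the hypotheses of Lemma~\ref{lem:force}, as one reads from Table~\ref{tab:pieces}.
We therefore only consider Right's main moves of the same type.

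\begin{lem}
\label{lem:sweep}
Let $Z$ be a base position and $j\geqslant1$.
The following positions are in $\N$ whenever their value is $0$:
\begin{enumerate}[(i)]
\item $2jK_i+Z$, for $p\leqslant i\leqslant n+1$;
\item $Q+jT_\delta+Z$, for $1\leqslant\delta\leqslant w$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) From $2jK_i+Z$, for any $i\geqslant1$, Left plays as follows.
If $i\leqslant n$, she first makes base moves of type $\delta_i$ as long as there are any, and Right has to do the same.
She then moves from $K_i$ to $K_{i-1}$ as long as she can, and again Right has to do the same.
She now faces $2jK_{i-1}+Z'$, of value $0$, and repeats the process.
When the index reaches $0$, the types $\delta_p,\dots,\delta_1$ have been exhausted.
By~\eqref{eq:exhaust}, she faces $0$ and wins.

(ii) Left moves from $Q$ to $K_1$, and Right has to remove $K_1$.
She then makes main moves of type $e_n$ as long as there are any, and Right has to do the same.
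These moves turn each token into $K_n+K_{n-1}+\pad\delta$, and each $K_n$ into $K_{n-1}$.
She ends up facing $2jK_{n-1}+j\pad\delta+Z$, of value $0$.
As $n-1=p$, she wins by (i).
\end{proof}

\begin{lem}
\label{lem:small}
If $Z$ is a base position of value $0$ and height less than $r$, then $L_0+Z\in\N$.
\end{lem}

\begin{proof}
Left moves to $R_1+Z$.
In round $i$, she makes a base move of type $\delta_i$ if there is one.
Otherwise she removes a token if there is one, and failing that she begins the next round.
Right can make a base move of type $\delta_i$, remove a token, or move from $L_i$ to $Q+\pad{\delta_i}$.
The last move loses by Lemma~\ref{lem:sweep}(ii) if a token is present.

We check that Right always faces a token, which Lemma~\ref{lem:force} also requires.
During round $i$, the base part has value $0$ or $\delta_i$.
When Left removes a token, the base part has no move of type $\delta_i$, so its value is $0$.
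The number of tokens is then even, and she leaves at least one.
Until the base moves of type $\delta_i$ run out, only Right removes tokens.
When Left makes her $j$th base move of the round, he has removed at most $j$ of them, and $j<r$.
This settles the first $p$ rounds.

After these rounds the base part is $0$, by~\eqref{eq:exhaust}.
In each later round, Right has to remove the only token.
In round $q$ he thereby moves to $0$, and Left wins.
\end{proof}

It remains to choose $r$.
The point is that the number of pieces, their values and their release options do not depend on it.

\begin{proof}[Proof of Theorem~\ref{th:system}]
Let $u=\tau_0\oplus1$.
Let $\Sigma$ be the sum of one copy of each piece and of the position $\pad v$, where $v$ is chosen so that $g(\Sigma)=u$.
Properties b) and c) follow from Lemmas~\ref{lem:J} and~\ref{lem:guard}.
A position of value $u$ contains $C_0$ or some $K_i$, and these pieces forbid $u$.
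The only moves of type $u$ are guard moves.
This gives d).

We now show that Left wins $2\Sigma$ playing first, for a suitable $r$.
She will never move to a forbidden value, so Right's guard moves lose by Lemma~\ref{lem:guard}.

She first makes moves of type $\gamma$ as long as there are any.
These are the release moves and the move from $\Gamma$ to $\pad0$.
Right has to do the same.
Indeed, a move from $J$ to $K_{n+1}$ gives the value $\gamma\oplus f$, which $K_{n+1}$ forbids, and any other main move of a different type gives a value that $J$ forbids.
At the end of this stage, Left faces a sum of $2J$, base pieces and pieces $C_i$.

For $i=n+1,\dots,0$ in turn, she then moves from $C_i$ to $\pad0$ as long as she can.
Each such move leaves an odd number of copies of $C_i$, and again Right has to do the same.
Indeed, a main move in a base piece or in a lower carrier gives a value that $C_i$ forbids, and a move from $J$ to $K_{n+1}$ gives $\tau_i\oplus f$, which $K_{n+1}$ forbids.

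Left now faces $2J+Z_0$, where $Z_0$ is a base position of value $0$.
It depends neither on the order of the previous moves nor on $r$.
We choose $r$ odd and larger than the height of $Z_0+2\pad0$.

Left moves to $J+K_{n+1}+Z_0$.
By Lemma~\ref{lem:force}, Right has two moves to consider.
The move to $2K_{n+1}+Z_0$ loses by Lemma~\ref{lem:sweep}(i).
After the move to $J+L_0+Z_0$, Left plays the release option of $L_0$, and Right has to move from $\Gamma$ to $\pad0$ as in the first stage.
She then moves from $J$ to $K_{n+1}$.
By Lemma~\ref{lem:force}, he has to move to $L_0+Z_0+2\pad0$, which is in $\N$ by Lemma~\ref{lem:small}.
Hence $2\Sigma\in\N$, and a) holds.
\end{proof}

\section{Universes whose quotient is a group}
\label{sec:group}

One more piece turns $\Sigma$ into a pivot.

\begin{lem}
\label{lem:last}
The system of Theorem~\ref{th:system} can be extended by a piece $c$ so that $c+\Sigma$ is a pivot.
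\end{lem}

\begin{proof}
In this proof, $X$, $Y$ and $Z$ are positions of the system before the extension.
Consider the positions $Y$ of value $u$ with $\Sigma+Y\in\N$.
There is at least one by a), and their sizes are bounded by b).
We fix such a $Y$ of maximum size.
A $\P$-position of value $0$ has positive size, since an even number of copies of $*$ is in $\N$.
By maximality,
\begin{equation}
\label{eq:max}
X\in\P\ \text{ and }\ g(X)=0\quad\Longrightarrow\quad X+\Sigma+Y\in\P.
\end{equation}

The options of $c$ are $0$, $\Sigma$, $Y$, and the positions $\Omega+\pad v$ for all $v<2\tau_{n+1}$ other than $0$ and $u$.
Let $\W$ be the set of positions $X$ such that $X+Z\in\N$ for every option $Z$ of $c$.
By c) and d),
\[
\W=\{X: g(X)=0,\ X\in\N\}\ \cup\ \{X: g(X)=u,\ X+\Sigma\in\N,\ X+Y\in\N\}.
\]
In particular, $0$ and $\Sigma$ belong to $\W$.
We need two more properties of this set.

First, no move joins two elements of $\W$.
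Such a move would have type $u$, so it would lead to a position containing $\Omega$, and by c) no element of $\W$ contains $\Omega$.

Second, if $X\in\P$ and $Z$ is an option of $c$, then $X+Z\notin\W$.
This is clear if $Z=0$ or if $Z$ contains $\Omega$.
Let $Z$ be $\Sigma$ or $Y$, and suppose $X+Z\in\W$.
Then $g(X)$ is $0$ or $u$, and it is $0$ by d).
So $X+Z$ has value $u$, and the description of $\W$ gives $X+\Sigma+Y\in\N$, which contradicts~\eqref{eq:max}.

We now prove by induction on the height that
\[
jc+X\in\P\iff
\begin{cases}
X\in\P&\text{if $j$ is even,}\\
X\in\W&\text{if $j$ is odd.}
\end{cases}
\]
There is nothing to prove for $j=0$.
Let $j$ be odd.
By the definition of $\W$, there is a winning move in $c$ exactly when $X\notin\W$.
If $X\in\W$, there is no winning move in $X$ either, by the first property.
Now let $j\geqslant2$ be even.
If $X\in\P$, moves in $X$ lose by induction, and moves in $c$ lose by the second property.
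If $X\in\N$ and $X\neq0$, a winning move in $X$ is still winning.
If $X=0$, the move from $c$ to $0$ wins because $0\in\W$.

Therefore $D=c+\Sigma$ is in $\P$, and it contains every piece.
Let $jc+X\in\P$.
If $j$ is even, then $X\in\P$, so $X+\Sigma\notin\W$ by the second property.
If $j$ is odd, then $X\in\W$, so $X+\Sigma\in\N$.
In both cases, $jc+X+D=(j+1)c+(X+\Sigma)$ is in $\N$.
\end{proof}

Putting everything together, we obtain our main result.

\begin{theo}
\label{th:main}
Every finite set $S$ of impartial games is contained in a finitely generated universe $\UU$ of impartial games such that every game of $\UU$ is invertible modulo $\UU$.
Moreover, $\UU$ can be chosen so that every $G\in\cl(S)$ with $G\not\equiv0$ and $G\not\equiv*$ has infinite order in the quotient.
\end{theo}

\begin{proof}
By Theorem~\ref{th:system}, Lemma~\ref{lem:last} and Theorem~\ref{th:pivot}, there is a system whose quotient is a group and in which every follower of a game of $S$ is equivalent to a position.
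Let $\UU$ be the universe generated by $S$ and the pieces of this system.
Every game of $\UU$ is equivalent to a position modulo all impartial games.
So $\UU$ has the same quotient as the system.

Let $G\in\cl(S)$ be equivalent to neither $0$ nor $*$.
Then $G$ is equivalent to a base position $Z$ of positive size.
If $jZ\equiv^-_\UU0$ for some $j\geqslant1$, then $2\Sigma+2sjZ$ has the outcome of $2\Sigma$, which is $\N$.
This contradicts property b) of Theorem~\ref{th:system}.
\end{proof}

Any two inequivalent impartial games can be kept inequivalent in such a universe, by putting in $S$ a game that distinguishes them.
Thus $G\equiv H$ holds if and only if $G$ and $H$ are equivalent modulo every finitely generated impartial universe that contains them and whose quotient is a group.
Conway's cancellation theorem (\cite{onag}, see also \cite[Theorem~5.1]{structure}), which we have not used, follows at once: if $G+T\equiv H+T$, then $T$ can be cancelled in the universe obtained from $S=\{G,H,T,X\}$, so $o^-(G+X)=o^-(H+X)$ for every impartial game $X$.

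Neither hypothesis of Theorem~\ref{th:main} can simply be removed.
By Lemma~\ref{lem:known}(iii), the conclusion fails when $S$ is the set of all impartial games.

It also fails for the single partizan game $a=\{\cdot\mid2\}$, even if partizan universes are allowed.
The effect of this game on invertibility was noticed by Renault~\cite{renault} and studied further by Davies and Yadav~\cite{multiverse}.
Here $1=\{0\mid\cdot\}$ and $2=\{1\mid\cdot\}$.
Let $G$ have a Left option, and let $j$ exceed its height.
Playing first, Left wins $ja$, where she has no move.
She loses $G+ja$ playing first: Right spends his first $j$ turns moving from $a$ to $2$, after which she has more than $j$ moves left and he has fewer than $j$.
Taking $G=1+H$, we see that $1$ is not invertible modulo any universe containing $a$.
We do not know which finite sets of partizan games lie in a universe whose quotient is a group.

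\end{document}
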